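\documentclass[journal,draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Derivation of the Feedback Secrecy Capacity Region of Gaussian Multiple-Access Wiretap Channels with Degraded Message Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the two-user Gaussian multiple-access channel with degraded message sets, noiseless feedback and expected average power constraints, where a wiretapper sees the channel output through additional independent Gaussian noise. Dai, Li, Liang, Ma and Shamai showed that weak secrecy costs no rate in this model, with or without a Gaussian interference known noncausally to both transmitters. This paper gives one short, self-contained proof of both results. The transmitters pass the channel noise through two first-order all-pass filters in cascade, so that the generating function of the output equals the two message points at the zeros of the filters. The receiver evaluates one polynomial at two points and rounds. No covariance recursion, successive decoding or separate scheme for the interference is needed. The same argument shows that, at rates in the interior of the region, the total leakage can be made exponentially small.
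\end{abstract}

\section{Introduction}\label{secI}
\setcounter{equation}{0}

In the two-user Gaussian multiple-access channel with degraded message sets (GMAC-DMS), one message is held by both transmitters and a second message is held by only one of them. The capacity region follows from the work of Slepian and Wolf \cite{sw}. Feedback enlarges the region of the ordinary GMAC \cite{oz}, but it does not enlarge the region when the message sets are degraded \cite{bl}. It does permit explicit codes, such as the posterior matching scheme of \cite{sps} for finite alphabets.

Feedback also provides secrecy. G\"{u}nd\"{u}z, Brown and Poor \cite{gbp} observed that the Schalkwijk-Kailath (SK) scheme \cite{sk} is weakly secure without any modification. Related results cover colored noise \cite{llps} and the ordinary GMAC \cite{isita}. Dai, Li, Liang, Ma and Shamai \cite{dai} (see also \cite{itw}) call such schemes self-secure capacity-achieving (SSCA). They constructed one for the GMAC-DMS with a wiretapper (GMAC-WT-DMS), and another for the same model with noncausal channel state information at the transmitters (NCSIT). Their Theorems 1 and 2 conclude that both models have the feedback secrecy capacity region
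\begin{align}\label{region}
\mathcal{C}=\bigcup_{0\leq\rho\leq1}\Big\{(R_1,R_2)\in[0,\infty)^2:\ &R_2\leq\frac12\log\Big(1+\frac{(1-\rho^2)P_2}{\sigma_1^2}\Big),\nonumber\\
&R_1+R_2\leq\frac12\log\Big(1+\frac{P_1+P_2+2\rho\sqrt{P_1P_2}}{\sigma_1^2}\Big)\Big\},
\end{align}
which is the capacity region of the GMAC-DMS. Here $P_1,P_2$ are the powers and $\sigma_1^2$ is the receiver's noise variance.

The proof in \cite{dai,itw}, which is the only one known to us, superposes two SK schemes with staggered starting times. It follows their correlation through coupled estimation recursions and then decodes the messages successively. With NCSIT, it further tracks the effect of the state through both decoding stages. One could instead extract a key from the feedback, in the manner of \cite{ac}, and encrypt the messages. That route needs the superposition and dirty-paper coding theorems as input, and the resulting scheme is not self-secure.

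The contributions of this paper are as follows. The powers and both noise variances are assumed positive throughout.

\textbf{1}) We prove both theorems of \cite{dai} with a single deterministic linear scheme, whose output has the generating function
\begin{equation}\label{intro}
Y(z)=S(z)+t_1+t_2B_1(z)+B_1(z)B_2(z)\eta_1(z).
\end{equation}
Here $S$ is the state, $\eta_1$ is the noise, $B_j$ is an all-pass filter with a zero at $r_j$, and $t_j$ is a number known to Transmitter $j$. The noise term vanishes at $r_1$ and $r_2$. Hence $t_1$ can place the first message at $Y(r_1)$, and $t_2$ can then place the second at $Y(r_2)$ without disturbing the first. Reliability reduces to a geometric tail bound, and the power constraints reduce to Pythagoras' theorem. The converse is included, and no coding theorem is quoted.

\textbf{2}) Equation (\ref{intro}) also gives strong secrecy at no extra effort. At rates in the interior of $\mathcal{C}$, the total leakage tends to zero exponentially, whereas \cite{dai} bounds it by a constant. The error probability still decays doubly exponentially.

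Several ingredients are borrowed. The two layers and their power split come from \cite{dai}. The description of SK coding by an all-pass filter, and the use of higher-order filters with one message coordinate per zero, are known for a single transmitter \cite{elia,kim,af}; see \cite{fs} for a recent treatment. Cancelling a known interference by shifting the message point is due to \cite{mw,le}, and was carried to the GMAC in \cite{ros}. Bounding the leakage by revealing the receiver's noise to the wiretapper follows \cite{gbp,dai}, and the converse adapts \cite{oz}. What we add is to share the filter cascade between the two transmitters and to embed the messages by two-point interpolation. This removes the recursions, the staggered start and the successive decoding.

Logarithms are to base $2$. Time starts at $0$, and $A^i=(A_0,\ldots,A_{i-1})$ denotes the first $i$ terms of a sequence. Constants in $O(\cdot)$ depend neither on the blocklength $N$ nor on the messages.

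Section \ref{secII} describes the model and the filter. Section \ref{secIII} gives the scheme and the capacity theorem, and Section \ref{secIV} concludes. The converse is in the Appendix.

\section{Model Formulation and Preliminary}\label{secII}
\setcounter{equation}{0}

\subsection{Model formulation: the GMAC-WT-DMS with feedback, with or without NCSIT}

At time $i\in\{0,\ldots,N-1\}$, the receiver and the wiretapper observe, respectively,
\begin{equation}\label{model}
Y_i=X_{1,i}+X_{2,i}+S_i+\eta_{1,i},\qquad Z_i=Y_i+\eta_{2,i},
\end{equation}
where $\eta_{j,i}\sim\mathcal{N}(0,\sigma_j^2)$ with $\sigma_j^2>0$, and $S_i\sim\mathcal{N}(0,Q)$ with $Q\geq0$. The case $Q=0$ is the GMAC-WT-DMS, and $Q>0$ is the model with NCSIT. For $j=1,2$, the message $W_j$ is uniform on $\{1,\ldots,\lceil2^{NR_j}\rceil\}$. The messages and all noise and state samples are mutually independent.

Transmitter 1 forms $X_{1,i}$ from $(W_1,S^N,Y^i)$, and Transmitter 2 forms $X_{2,i}$ from $(W_1,W_2,S^N,Y^i)$. The encoders may be stochastic, and they must satisfy
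\begin{equation}\label{power}
\mathsf{P}(X_j):=\frac1N\sum_{i=0}^{N-1}E[X_{j,i}^2]\leq P_j,\qquad j=1,2,
\end{equation}
where $P_j>0$. The receiver estimates $(W_1,W_2)$ from $Y^N$, with average error probability $P_e$.

A pair $(R_1,R_2)$ is \emph{achievable with weak secrecy} if, for each $\epsilon>0$ and all large $N$, some code has
\begin{equation}\label{ach}
P_e\leq\epsilon,\qquad \frac1NH(W_1,W_2|Z^N)\geq R_1+R_2-\epsilon.
\end{equation}
The secrecy capacity region $\mathcal{C}_s^f$ is the closure of the set of these pairs (Remark \ref{closure} shows that the closure adds nothing). Dropping the second condition in (\ref{ach}) defines the feedback capacity region $\mathcal{C}^f$.

\subsection{Preliminary: the all-pass filter of the SK scheme}

We identify a real sequence with its generating function $A(z)=\sum_{i\geq0}A_iz^i$, and write $\|A\|^2=\sum_iA_i^2$. In particular,
\[
S(z)=\sum_{i=0}^{N-1}S_iz^i\qquad\mbox{and}\qquad\eta_1(z)=\sum_{i=0}^{N-1}\eta_{1,i}z^i
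\]
are polynomials. Every series below is a rational function with no pole in $|z|\leq1$, so it converges absolutely there. Since the noise samples are independent, every deterministic series $F$ satisfies
\begin{equation}\label{white}
E[(F\eta_1)_i^2]\leq\sigma_1^2\|F\|^2\qquad\mbox{for all }i\geq0.
\end{equation}

For $0<r<1$, let
\begin{equation}\label{B}
B(z)=\frac{1-z/r}{1-rz}.
\end{equation}
On $|z|=1$ we have $|1-rz|=|z-r|$, so $|B(z)|=1/r$. Substitution and Parseval's identity give
\begin{equation}\label{Bfacts}
B(0)=1,\qquad B(r)=0,\qquad \|BA\|=\|A\|/r\ \mbox{ for every }A.
\end{equation}

\section{The SSCA feedback scheme for the GMAC-WT-DMS with or without NCSIT}\label{secIII}
\setcounter{equation}{0}

We first construct the scheme and check its power and reliability. We then bound its leakage and obtain the secrecy capacity region.

\subsection{A capacity-achieving cascade scheme}\label{scheme}

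\subsubsection{The rates to be achieved}

For $0\leq\rho\leq1$, put $P^*=(\sqrt{P_1}+\rho\sqrt{P_2})^2$ and
\begin{equation}
C_1(\rho)=\frac12\log\Big(1+\frac{P^*}{(1-\rho^2)P_2+\sigma_1^2}\Big),\qquad
C_2(\rho)=\frac12\log\Big(1+\frac{(1-\rho^2)P_2}{\sigma_1^2}\Big).
\end{equation}
The inequalities in (\ref{region}) read $R_2\leq C_2(\rho)$ and $R_1+R_2\leq C_1(\rho)+C_2(\rho)$. Given a point of $\mathcal{C}$, increase $\rho$ until $C_2(\rho)=R_2$. The sum bound only grows, so $R_1\leq C_1(\rho)$. By continuity, every point of $\mathcal{C}$ is therefore a limit of pairs satisfying
\begin{equation}\label{inner}
0\leq R_1<C_1(\rho),\qquad 0\leq R_2<C_2(\rho)\qquad\mbox{for some }\rho\in[0,1).
\end{equation}

\subsubsection{The scheme}

Fix $R_1,R_2,\rho$ as in (\ref{inner}). Choose $\gamma>0$ and two \emph{distinct} numbers $r_1,r_2$ with
\begin{equation}\label{r}
2^{-C_j(\rho)}<r_j\leq2^{-R_j-2\gamma},\qquad j=1,2.
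\end{equation}
Let $B_j$ be the filter (\ref{B}) with $r=r_j$. Then $B_1(r_2)\neq0$.

\emph{Encoding:} Represent $W_j$ by the point
\begin{equation}\label{theta}
\theta_j=(W_j-1)d_j\in[0,2^{-\gamma N}),\qquad\mbox{where } d_j=2^{-N(R_j+\gamma)},
\end{equation}
and put
\begin{equation}\label{t}
t_1=\theta_1-S(r_1),\qquad t_2=\frac{\theta_2-t_1-S(r_2)}{B_1(r_2)}.
\end{equation}
Both transmitters know $t_1$, and Transmitter 2 knows $t_2$. Define a private signal $V$ and a common signal $X^*$ by
\begin{equation}\label{enc}
V=t_2+(B_2-1)\eta_1,\qquad X^*=t_1+(B_1-1)(V+\eta_1).
\end{equation}
Let $\lambda=\sqrt{P_1/P^*}$, so that $1-\lambda=\rho\sqrt{P_2/P^*}$. The transmitters send the first $N$ coefficients of
\begin{equation}\label{inputs}
X_1=\lambda X^*,\qquad X_2=(1-\lambda)X^*+V.
\end{equation}

These are valid encoders because $B_j-1$ has no constant term. Indeed, $X_i^*$ depends only on $t_1$ and on $V_k+\eta_{1,k}=Y_k-S_k-X_k^*$ for $k<i$, so by induction both transmitters can compute it. Likewise, $V_i$ depends only on $t_2$ and on $\eta_{1,k}=Y_k-S_k-X_k^*-V_k$ for $k<i$, so Transmitter 2 can compute it.

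The channel outputs are the first $N$ coefficients of the series $Y=X^*+V+\eta_1+S$; its later coefficients serve only in the analysis. By (\ref{enc}), $V+\eta_1=t_2+B_2\eta_1$ and $Y=S+t_1+B_1(V+\eta_1)$. Hence
\begin{equation}\label{Y}
Y=S+t_1+t_2B_1+B_1B_2\eta_1.
\end{equation}
Since $B_j(r_j)=0$, the choice (\ref{t}) gives, for every realization of the noise and the state,
\begin{equation}\label{interp}
Y(r_1)=\theta_1,\qquad Y(r_2)=\theta_2.
\end{equation}

For the rest of this subsection, fix the two messages. We have $E[S(r_j)^2]\leq Q/(1-r_j^2)$, and therefore $E[t_j^2]=O(1)$.

\emph{Analysis of the transmission powers:} The noise enters $X^*$ and $V$ through the filters $F_1=(B_1-1)B_2$ and $F_2=B_2-1$, respectively.

\begin{lemma}\label{L1}
$F_1$ and $F_2$ are orthogonal, $\sigma_1^2\|F_1\|^2<P^*$, and $\sigma_1^2\|F_2\|^2<(1-\rho^2)P_2$.
\end{lemma}
\begin{IEEEproof}
If $A(0)=1$, then $\|A-1\|^2=\|A\|^2-1$. As $F_1+F_2=B_1B_2-1$, (\ref{Bfacts}) yields
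\[
\|F_1\|^2=r_2^{-2}(r_1^{-2}-1),\qquad\|F_2\|^2=r_2^{-2}-1,\qquad\|F_1+F_2\|^2=r_1^{-2}r_2^{-2}-1.
\]
The third number is the sum of the first two, which proves orthogonality. The two inequalities follow from $r_j^{-2}<2^{2C_j(\rho)}$.
\end{IEEEproof}

By (\ref{enc}) and (\ref{inputs}), $X_1=T_1+\lambda F_1\eta_1$ and $X_2=T_2+((1-\lambda)F_1+F_2)\eta_1$, where each $T_j$ is a fixed linear combination of $t_1$, $t_2$ and $t_2B_1$. Thus $T_j$ is independent of $\eta_1$, and $E\|T_j\|^2=O(1)$. By (\ref{white}) and Lemma \ref{L1}, for large $N$,
\begin{align}
\mathsf{P}(X_1)&\leq\lambda^2\sigma_1^2\|F_1\|^2+O(1/N)<P_1,\\
\mathsf{P}(X_2)&\leq(1-\lambda)^2\sigma_1^2\|F_1\|^2+\sigma_1^2\|F_2\|^2+O(1/N)<\rho^2P_2+(1-\rho^2)P_2=P_2.
\end{align}

\emph{Decoding:} For $j=1,2$, the receiver computes
\begin{equation}
\hat{\theta}_j=\sum_{i=0}^{N-1}Y_ir_j^i
\end{equation}
and selects the nearest point of the $j$-th constellation in (\ref{theta}).

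\emph{Decoding error probability analysis:} By (\ref{Y}) and (\ref{white}), $E[Y_i^2]\leq K^2$ for a constant $K$ that does not depend on $i$, $N$ or the messages. By (\ref{interp}), the estimation error is the tail $\theta_j-\hat{\theta}_j=\sum_{i\geq N}Y_ir_j^i$. Minkowski's inequality and (\ref{r}) give
\begin{equation}
\sqrt{E[(\theta_j-\hat{\theta}_j)^2]}\leq\frac{Kr_j^N}{1-r_j}\leq\frac{K}{1-r_j}\,2^{-\gamma N}d_j.
\end{equation}
The variable $(\theta_j-\hat{\theta}_j)/d_j$ is affine in $(S^N,\eta_1^N)$. It is therefore Gaussian, with mean and standard deviation $O(2^{-\gamma N})$. A decoding error requires its absolute value to be at least $1/2$. Hence, for some $c>0$ and all large $N$, uniformly in the messages,
\begin{equation}\label{Pe}
P_e\leq\exp(-c\,2^{2\gamma N}).
\end{equation}

\subsection{Capacity result on the GMAC-WT-DMS with feedback, with or without NCSIT}

The first assertion below is \cite[Theorem 1]{dai} when $Q=0$, and \cite[Theorem 2]{dai} when $Q>0$.

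\begin{theorem}\label{T1}
Let $P_1,P_2,\sigma_1^2,\sigma_2^2>0$ and $Q\geq0$. Then $\mathcal{C}_s^f=\mathcal{C}^f=\mathcal{C}$, where $\mathcal{C}$ is given by (\ref{region}). Moreover, for every pair satisfying (\ref{inner}) and all large $N$, the deterministic scheme of Section \ref{scheme} satisfies (\ref{power}), (\ref{Pe}) and
\begin{equation}\label{leak}
I(W_1,W_2;Z^N)=O(2^{-2\gamma N}).
\end{equation}
\end{theorem}

\begin{IEEEproof}
We have already proved (\ref{power}) and (\ref{Pe}). By (\ref{t}) and (\ref{Y}), $Y$ is the sum of a function of $(S^N,\eta_1^N)$ and the series
\[
D=\theta_1+\frac{\theta_2-\theta_1}{B_1(r_2)}B_1,
\]
which depends only on the messages. By (\ref{theta}), $\|D\|=O(2^{-\gamma N})$. Therefore
\begin{align}
I(W_1,W_2;Z^N)&\leq I(W_1,W_2;Z^N,S^N,\eta_1^N)\stackrel{(a)}{=}I(W_1,W_2;D^N+\eta_2^N)\nonumber\\
&\stackrel{(b)}{\leq}\sum_{i=0}^{N-1}\frac12\log\Big(1+\frac{E[D_i^2]}{\sigma_2^2}\Big)\leq\frac{\log e}{2\sigma_2^2}\,E\|D\|^2,
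\end{align}
where (a) holds because $(S^N,\eta_1^N)$ is independent of $(W_1,W_2,\eta_2^N)$, and (b) holds because the Gaussian law maximizes entropy for a given second moment. This proves (\ref{leak}).

Since $H(W_1,W_2)\geq N(R_1+R_2)$, every pair in (\ref{inner}) satisfies (\ref{ach}). Taking limits gives $\mathcal{C}\subseteq\mathcal{C}_s^f$. The inclusion $\mathcal{C}_s^f\subseteq\mathcal{C}^f$ holds by definition, and $\mathcal{C}^f\subseteq\mathcal{C}$ is proved in the Appendix.
\end{IEEEproof}

\begin{remark}
The scheme is self-secure: it uses no key, no binning and no knowledge of $\sigma_2^2$. With the customary spacing $d_j=2^{-NR_j}$, the same proof gives leakage $O(1)$, as in \cite{dai}. The extra factor $2^{-\gamma N}$ in (\ref{theta}) serves only to make the leakage vanish.
\end{remark}

\begin{remark}
Lemma \ref{L1} takes the place of the orthogonality lemma \cite[Lemma 1]{dai}. There $V+\eta_1$ is handled as a colored noise. However, the recursion found for it in \cite[Appendix A]{dai} is the difference equation of the filter (\ref{B}) with $r=2^{-C_2(\rho)}$, whose gain is flat. This agrees with the known fact that the SK outputs after the first are independent (see, e.g., \cite[Appendix]{dg}).
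\end{remark}

\begin{remark}\label{closure}
The regions in \cite{dai} are defined without a closure. This makes no difference, by the on-off power control used in \cite{tft}. Let $(R_1,R_2)\in\mathcal{C}$ and $0<\epsilon<1$. Dividing both powers by $1-\epsilon/2$ strictly increases each nonzero $C_j(\rho)$, so the pair satisfies (\ref{inner}) for the larger powers (if $\rho=1$, lower it slightly). Leave the first channel use idle, so that both transmitters learn its noise sample. If the sample lies in a fixed set of probability $\epsilon/2$, they stay silent. Otherwise they run the scheme for the larger powers on the other $N-1$ uses; the slack in (\ref{inner}) absorbs the lost use. Then (\ref{power}) holds and $P_e\leq\epsilon/2+o(1)$. Conditioning on the first noise sample shows that the leakage still vanishes.
\end{remark}

\section{Conclusion}\label{secIV}

The feedback secrecy capacity region of the GMAC-WT-DMS, with or without NCSIT, is achieved by the single output identity (\ref{Y}). The equations (\ref{interp}) are triangular in $(t_1,t_2)$, and this is where the degraded message sets are used. Two questions remain for this approach:
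\begin{itemize}
\item The margin $\gamma$ controls both the error probability and the leakage, and we have not sought the best trade-off between them.
\item The noise cancels exactly at $r_1$ and $r_2$ because the feedback is noiseless. It would be useful to know what survives with quantized feedback.
\end{itemize}

\appendix[Proof of the converse part of Theorem \ref{T1}]
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

Take any code satisfying (\ref{power}). Project $X_2$ onto $X_1$ in the inner product whose squared norm is $\mathsf{P}(\cdot)$. This gives $X_2=aX_1+\tilde{V}$, where $a$ is a real constant and $\tilde{V}$ is orthogonal to $X_1$. Define $\rho\in[0,1]$ by $\mathsf{P}(\tilde{V})=(1-\rho^2)P_2$. Then $\mathsf{P}(aX_1)\leq\rho^2P_2$, and so
\begin{equation}\label{sumpower}
\mathsf{P}(X_1+X_2)=\mathsf{P}(X_1+aX_1)+\mathsf{P}(\tilde{V})\leq(\sqrt{P_1}+\rho\sqrt{P_2})^2+(1-\rho^2)P_2.
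\end{equation}

Let $\Gamma$ consist of $S^N$ and all randomness used by the encoders; it is independent of the messages and the noise. The input $X_{1,i}$ is a function of $(W_1,\Gamma,Y^i)$, and $X_{2,i}$ is a function of these and $W_2$. Apply the chain rule, subtract the known terms from each $Y_i$, and drop the conditioning. This gives
\begin{align*}
h(Y^N|\Gamma)&\leq\sum_{i=0}^{N-1}h(X_{1,i}+X_{2,i}+\eta_{1,i}),\\
h(Y^N|W_1,\Gamma)&\leq\sum_{i=0}^{N-1}h(\tilde{V}_i+\eta_{1,i}),\\
h(Y^N|W_1,W_2,\Gamma)&=\frac N2\log(2\pi e\sigma_1^2).
\end{align*}
The sample $\eta_{1,i}$ is independent of $(X_{1,i},X_{2,i})$. Fano's inequality, the Gaussian entropy bound, the concavity of the logarithm and (\ref{sumpower}) now yield
\begin{align}
(1-P_e)N(R_1+R_2)-1&\leq I(W_1,W_2;Y^N|\Gamma)\leq N\big(C_1(\rho)+C_2(\rho)\big),\\
(1-P_e)NR_2-1&\leq I(W_2;Y^N|W_1,\Gamma)\leq NC_2(\rho).
\end{align}
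Let $N\to\infty$ and $P_e\to0$ along a sequence of codes for which $\rho$ converges. It follows that every achievable pair lies in $\mathcal{C}$. Since $[0,1]$ is compact, $\mathcal{C}$ is closed, and hence $\mathcal{C}^f\subseteq\mathcal{C}$.

\end{document}
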